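# Repelling-Attracting Hamiltonian Monte Carlo with Random Lengths Mixes in Polynomial Time on Separated Equal-Variance Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repelling-attracting Hamiltonian Monte Carlo (raHMC) tries to change modes by taking leapfrog steps first with negative and then with positive friction. We prove a polynomial bound on its mixing time. The target is a mixture of $K$ Gaussians in $\mathbb R^d$ with a common covariance, which is either spherical or matched by the mass matrix. The means are polylogarithmically separated and otherwise arbitrary. We take the friction and the step size inverse-polynomially small and the trajectory length uniformly random. From a warm start, such as a single component, the lazy chain then mixes in time polynomial in the dimension, the inverse of the smallest weight, the inverse accuracy, and the *logarithm* of the largest distance between means. No noise is added inside a trajectory. If each stage lasts a whole number of half-periods and ordinary HMC steps are interleaved, the dependence on the dimension drops to $d^{1/4}$. By comparison, simulated tempering with the usual equally weighted geometric ladder has relaxation time at least of order $d-K$. The proof combines an exact Lyapunov inequality for the integrator with a commutator argument, which shows that a deterministic trajectory cannot almost always return to the mode it came from.

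## 1 Introduction

Suppose that we want to sample from a density $\pi\propto e^{-U}$ on $\mathbb R^d$ with several distant modes, and that we can evaluate only $U$ and $\nabla U$. The standard test case is the Gaussian mixture
$$
\pi=\sum_{k=1}^K w_k\pi_k,\qquad \pi_k=\mathcal N(\mu_k,I_d),\qquad U(q)=-\log\sum_{k=1}^K w_k e^{-|q-\mu_k|^2/2},\tag{1}
$$
where $K\ge2$ and the means and weights are unknown. Hamiltonian Monte Carlo (HMC) is slow on such targets. The Hamiltonian flow conserves energy, so it crosses a barrier with a probability that is exponentially small in the height of the barrier (Mangoubi et al., 2018).

Vishwanath and Tak (2024) proposed raHMC to remove this obstacle. Negative friction first drives the particle out of its mode, and positive friction then lets it settle, possibly elsewhere. Essentially the same proposal appears as tempering during a trajectory in Neal (2011, Section 5.5.7), and it was developed by Park (2021). The method needs no temperature ladder, normalizing constants or list of modes. The evidence for it is empirical and mixed. It jumps frequently between Gaussian modes in dimension $100$ (Vishwanath and Tak, 2024), but its energy errors were prohibitive in a study of lattice gauge theory (Eichhorn et al., 2026). To our knowledge, no polynomial mixing bound in growing dimension has been proved for it on a multimodal family.

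There are two difficulties. First, the energy changes by a huge factor along a trajectory and must come back almost to its initial value. Adiabatic arguments for this assume integrability or ergodicity, and neither is available for a general arrangement of modes. Second, a trajectory is deterministic. Even if it passes through other modes, it might remember its origin and return there.

We resolve both difficulties for the mixtures (1) with polylogarithmically separated means, when the friction and step size are inverse-polynomially small. Our contributions are as follows.

- We prove an exact Lyapunov inequality for the integrator (Lemma 1). It implies that, up to a polynomial factor and a negligible set, the turning point of a trajectory covers a heated version of the target (Proposition 2).
- We show that, for every division of the modes into two groups, some trajectory length moves inverse-polynomial probability between the groups (Theorem 1).
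- We deduce that lazy raHMC with a uniformly random length mixes in polynomial time from a warm start. The distances between the modes enter the bound only through their logarithm (Theorem 2).
- We give a choice of lengths which, together with ordinary HMC steps, reduces the dependence on the dimension to $d^{1/4}$ (Theorem 3). This is the scaling of leapfrog HMC on a single Gaussian.

The polynomials have large degree, and we do not try to optimize them.

**Notations.** The letters $C,c$ denote positive absolute constants that may change from line to line. Both $x\lesssim y$ and $x=O(y)$ hide absolute constants only. We write $z=(q,p)$, $\operatorname{pos}(z)=q$ and $H(z)=U(q)+|p|^2/2$. Lebesgue measure $dz$ on $\mathbb R^{2d}$ is scaled so that $\int e^{-|z|^2/2}dz=1$, which makes $e^{-H}dz$ a probability measure for (1). A $2\times2$ matrix acts on $(q,p)$ blockwise. For a $\pi$-reversible kernel $P$, put $Q_P(A)=\int_AP(q,A^c)\,\pi(dq)$. A law $\nu$ is $n$-warm if $\nu\le n\pi$.

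## 2 Background

We recall the algorithm in Section 2.1 and the properties we use in Section 2.2. Section 2.3 reviews the guarantees known for other samplers.

### 2.1 Repelling-Attracting Hamiltonian Monte Carlo

Fix a step size $\epsilon>0$ and a friction $\gamma>0$, and put
$$
a=e^{-\gamma\epsilon/2},\qquad b=a^2,\qquad h=\epsilon^2(1+b)/2 .
$$
The attracting step $D(q,p)=(q',p')$ is the conformal leapfrog step
$$
\tilde p=ap-\tfrac\epsilon2\nabla U(q),\qquad q'=q+\epsilon\tilde p,\qquad p'=a\big(\tilde p-\tfrac\epsilon2\nabla U(q')\big).\tag{2}
$$
The repelling step is (2) with $1/a$ in place of $a$. Let $F(q,p)=(q,-p)$.

One iteration with half-length $\ell$ draws $p\sim\mathcal N(0,I_d)$. It then applies $\ell$ repelling steps, $\ell$ attracting steps and $F$, and accepts the result $\Psi_\ell z$ with probability $\min\{1,e^{H(z)-H(\Psi_\ell z)}\}$. This is Algorithm 1 of Vishwanath and Tak (2024) with $L=2\ell$ and identity mass matrix. We write $P_\ell$ for its kernel and $Q_\ell=Q_{P_\ell}$.

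### 2.2 Key Properties of the Proposal

**P1. Reversibility.** The repelling step equals $FD^{-1}F$. Hence
$$
\Psi_\ell=(FD^\ell)\,F\,(FD^\ell)^{-1}.\tag{3}
$$
In particular $\Psi_\ell$ is an involution.

**P2. Constant Jacobian.** The map $D$ is a diffeomorphism with Jacobian $b^d$. Thus $\Psi_\ell$ preserves volume and $P_\ell$ is $\pi$-reversible. The Jacobian of $D^\ell$ is $\tau_\ell^{-d}$, where $\tau_\ell=e^{\gamma\epsilon\ell}$ plays the role of a temperature.

**P3. Probability flow.** Put $\rho_\ell(z)=\tau_\ell^{-d}e^{-H(D^\ell z)}$. By (3), the initial state $FD^\ell z$ leads to the proposal $FD^\ell Fz$. A change of variables gives
$$
Q_\ell(A)=\int\min\{\rho_\ell(z),\rho_\ell(Fz)\}\,\mathbf 1\{\operatorname{pos}(D^\ell z)\in A,\ \operatorname{pos}(D^\ell Fz)\notin A\}\,dz .\tag{4}
$$

Properties P1 and P2 are in Vishwanath and Tak (2024). The constant Jacobian of damped dynamics also underlies the importance samplers of Rotskoff and Vanden-Eijnden (2019) and Thin et al. (2021).

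### 2.3 Drawbacks of Existing Guarantees for Multimodal Targets

Most polynomial bounds for mixtures concern simulated or parallel tempering. Simulated tempering runs on pairs $(i,q)$, where $q$ has law proportional to $\pi^{1/\tau_i}$ at level $i$. A step either updates $q$ at a fixed level, or proposes a level independently of $q$ and applies the Metropolis rule at fixed $q$. Adjacent log-temperatures must be about $d^{-1/2}$ apart (Atchadé et al., 2011; Zhou, 2025). We record this familiar obstruction in a form that allows any reversible update of $q$.

**Proposition 1.** *For the target (1) with $d\ge K+2$, every reversible simulated tempering chain has spectral gap at most*
$$
\frac{8}{(d-K)\operatorname{Var}(\log\tau_i)},
$$
*where the variance is taken under the stationary law of the level.*

The proof is in Section 5.1. The variance is bounded below by a constant when the levels have equal weights and form a geometric ladder whose ends differ by a factor of at least $2$.

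The known upper bounds fall into three groups. The first treats tempering on mixtures (Woodard et al., 2009; Ge et al., 2018; Zhou, 2025; Rudzis, 2026). For example, with the other parameters fixed, Zhou (2025) obtains $O(d^2\log^2R)$ iterations for means in a ball of radius $R$. The results of Ge et al. and Zhou need no separation and cover translates of a smooth strongly log-concave density, so their class of targets is wider than ours.

The second group fixes the potential and the dimension and lets the temperature tend to zero (e.g., Son, 2026). The third assumes more information. Chen et al. (2026) bound the spectral gap of an ideal noising and denoising kernel, which uses the scores of all noised versions of the target.

All these chains inject fresh randomness on the way between modes. Their analyses therefore do not apply to the deterministic map (3).

## 3 Mixing of Repelling-Attracting Hamiltonian Monte Carlo

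Section 3.1 explains the mechanism. Section 3.2 states the mixing theorem, and Section 3.3 improves its dependence on the dimension.

### 3.1 Motivation

**Changing modes does not slow the cooling.** For the mixture (1), let $r_k(q)=w_ke^{U(q)-|q-\mu_k|^2/2}$ be the posterior weight of component $k$. Let $m(q)$ and $\Gamma(q)$ be the mean and covariance of the $\mu_k$ under these weights. Then
$$
\nabla U(q)=q-m(q),\qquad \nabla^2U=I-\Gamma\preceq I .
$$
The Hessian can be very negative on the ridges between modes. The next lemma uses only its upper bound.

**Lemma 1.** *Let $U$ be any $C^2$ function with $\nabla^2U\preceq I$, and let $2\epsilon\le\gamma\le1$. Put $\delta=2U-|\nabla U|^2$ and*
$$
G=\frac{|p|^2}2+\frac{(1-b)(1-\epsilon^2/2)}{2a\epsilon}\,p\cdot\nabla U+\Big(1-\frac{\epsilon^2}4\Big)\frac{|\nabla U|^2}2+\frac{1+b}4\,\delta .
$$
*Then, for every $z=(q,p)$,*
$$
G(Dz)\le b\,G(z)+\tfrac14(1-b^2)\,\delta(q),\tag{5}
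$$
*with equality when $U(q)=|q|^2/2$.*

The proof is in Section 5.2. Cross terms $p\cdot\nabla U$ are standard in Lyapunov functions for the heavy-ball method (Polyak and Shcherbakov, 2018), and Vishwanath and Tak (2024) use one too. What matters here is that the rate $b$ in (5) matches the Jacobian $b^d$ exactly.

For the mixture, averaging $\log(r_k/w_k)=U-|q-\mu_k|^2/2$ with the weights $r_k$ gives
$$
\delta=\operatorname{tr}\Gamma+2\sum_kr_k\log\frac{r_k}{w_k},\qquad\text{so}\qquad 0\le\delta\le\operatorname{tr}\Gamma+2\log\frac1{\min_kw_k}.\tag{6}
$$
Cooling can therefore be delayed substantially only by lingering on a ridge. We will show that this is rare, because ridges are unstable.

**A trajectory cannot always remember its origin.** The basins of attraction of $D$ are invariant under $D$. If raHMC rarely changed modes, then by (4) they would be almost invariant under $F$ as well. They would then be almost invariant under suitable long words in $D$, $D^{-1}$ and $F$.

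We use commutators, as in the controllability theorem of Chow (1939), to construct a word that moves a point almost straight to its nearest mean. Each basin would thus nearly coincide with a Voronoi cell. This is impossible, since trajectories cross between cells.

### 3.2 The mixing theorem

We measure the problem by one size parameter $n\ge n_0$, where $n_0$ is a large absolute constant, and we write $\lambda=\log n$. We make three assumptions.

**(A1)** The weights satisfy $w_k\ge1/n$. In particular $K\le n$.

**(A2)** The means satisfy $\lambda^2\le|\mu_k-\mu_l|\le e^n$ for $k\ne l$.

**(A3)** The parameters satisfy $n^{-4}\le2\epsilon\le\gamma\le n^{-3}$. We put $N=\lceil3n/(\gamma\epsilon)\rceil$.

Let $V_k$ be the open Voronoi cell of $\mu_k$, and let $V_S=\bigcup_{k\in S}V_k$. The basin $B_k$ is the set of $z$ such that $\operatorname{pos}(D^iz)\in V_k$ for all large $i$. Define
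$$
E(z)=\tfrac12\min_k|q-\mu_k|^2+\tfrac12|p|^2,\qquad \varphi_\tau(dz)=\tau^{-d}e^{-E(z)/\tau}dz .\tag{7}
$$
Then $E\le H\le E+\lambda$. The measure $\varphi_\tau$ is $F$-invariant, and it agrees with $\mathcal N((\mu_k,0),\tau I_{2d})$ on $V_k\times\mathbb R^d$.

**Proposition 2 (Cooling).** *Assume (A1)–(A3) and $d\le n$, and let $1\le\ell\le N$. For all $z$ outside a set of $\varphi_{\tau_\ell}$-measure at most $e^{-c\lambda^{3/2}}$,*
$$
H(D^\ell z)\le E(z)/\tau_\ell+C\lambda ,
$$
*and there is a $k$ such that $z\in B_k$ and $\operatorname{pos}(D^\ell z)\in V_k$.*

Thus $\rho_\ell\ge n^{-C}\varphi_{\tau_\ell}$ outside a superpolynomially small set. We do not need a matching upper bound. The proof is in Section 5.4.

**Theorem 1 (Transitions between modes).** *Assume (A1)–(A3) and $d\le n$. Let $\mathcal L\subset\{1,\dots,N\}$ meet every block of $\lceil4/\epsilon\rceil$ consecutive integers in $\{1,\dots,N\}$. Then, for every nonempty proper subset $S$ of $\{1,\dots,K\}$,*
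$$
\max_{\ell\in\mathcal L}Q_\ell(V_S)\ge n^{-C}.
$$

The proof is in Section 5.5. The useful length may depend on $S$, so we draw it at random, as is often done for HMC (Mackenzie, 1989).

**Theorem 2 (Polynomial mixing).** *Assume (A1)–(A3) and $d\le n$, and let*
$$
P=\frac12I+\frac1{2N}\sum_{\ell=1}^NP_\ell .
$$
*There is an absolute constant $C$ such that $\|\nu P^t-\pi\|_{\rm TV}\le1/n$ for every $n$-warm law $\nu$ and every $t\ge n^C$. Each iteration uses $O(n^9)$ gradient evaluations.*

The proof is in Section 5.6.

**Remark 1.**

(i) The tuning depends only on $n$. Apart from (A2), nothing is assumed about the arrangement of the means. They may surround one another or form clusters on many scales.

(ii) By a linear change of variables, the results hold for any common covariance when the mass matrix is its inverse. Distances are then Mahalanobis distances. For covariance $\sigma^2I$ the identity mass matrix suffices, with (A3) imposed on $\epsilon/\sigma$ and $\gamma\sigma$.

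(iii) Each $\pi_k$ is $n$-warm, and so is any mixture of the $\pi_k$. One gradient evaluation gives such a start up to total variation $2n^{-2}$. Take independent standard Gaussians $\xi,\xi'$, put $x=n^5\xi$, and start from $x-\nabla U(x)+\xi'=m(x)+\xi'$. Each difference $\frac12|x-\mu_k|^2-\frac12|x-\mu_l|^2$ is Gaussian with standard deviation at least $n^5\lambda^2$. With probability at least $1-n^{-2}$, all these differences exceed $3n$ in absolute value, and then $m(x)$ is within $n^2e^{-2n}$ of a mean.

### 3.3 Tuning the trajectory length in high dimensions

Let $M$ be the $2\times2$ matrix of $D$ for $U(q)=|q|^2/2$. The matrix $M/a$ is conjugate to a rotation through an angle $\vartheta=\epsilon(1+O(\gamma))$, where
$$
\cos\vartheta=\cosh(\gamma\epsilon/2)(1-\epsilon^2/2).
$$
By continuity we can choose $\epsilon$ and $\gamma$ within (A3) so that a whole number $j_0\le4/\epsilon$ of these rotations make a half turn, that is, $M^{j_0}=-a^{j_0}I$. If $j_0$ divides $\ell$, the directions in which the target is exactly Gaussian contribute no energy error.

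**Theorem 3 (Dimension dependence $d^{1/4}$).** *Assume (A1)–(A3), with $d$ arbitrary, and suppose that $M^{j_0}=-a^{j_0}I$ for a positive integer $j_0\le4/\epsilon$. Let $\mathcal L$ be the set of multiples of $j_0$ in $\{1,\dots,N\}$. Let $P_{\rm HMC}$ be Metropolized HMC with $j=\lceil\lambda d^{1/4}\rceil$ leapfrog steps of size $1/j$, and let*
$$
P=\frac12I+\frac14P_{\rm HMC}+\frac1{4|\mathcal L|}\sum_{\ell\in\mathcal L}P_\ell .
$$
*Then $\|\nu P^t-\pi\|_{\rm TV}\le1/n$ for every $n$-warm law $\nu$ and every $t\ge n^C$. This accuracy is reached with at most $n^Cd^{1/4}$ gradient evaluations.*

**Example 1.** Take $\pi=\frac12\mathcal N(\mathbf 1_d,I_d)+\frac12\mathcal N(-\mathbf 1_d,I_d)$, the kind of target that Vishwanath and Tak (2024) use to exhibit the failure of HMC. For large $d$, Theorem 3 applies with $n=\log d$. Started in one mode, the chain reaches total variation $1/\log d$ after $d^{1/4}(\log d)^C$ gradient evaluations. By Proposition 1, simulated tempering on an equally weighted geometric ladder has relaxation time $\Omega(d)$, whatever sampler it uses within a level.

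**Remark 2.** Theorem 3 concerns a general-purpose Markov chain and recovers the unimodal scaling of HMC (Beskos et al., 2013; Apers et al., 2022). It makes no claim of optimal query complexity. An algorithm written specifically for (1) could first learn the span of the means.

## 4 Concluding Remarks

For separated Gaussian mixtures with a common, matched covariance, deterministic heating and cooling gives polynomial mixing from a warm start. With tuned lengths and interleaved HMC steps, it also avoids the linear cost in the dimension that simulated tempering pays to move along its ladder. The proof suggests two practical rules: spread the peak log-temperature $\gamma\epsilon\ell$ over the whole relevant range, and let each stage last a whole number of half-periods.

Our results do not cover overlapping components, an unmatched mass matrix, non-Gaussian components, or a single fixed trajectory length. The constants $C$ and $n_0$ are far too large to predict running times. The main obstacle to greater generality is Lemma 1, whose exact rate is useful because every mode has the same curvature in every direction.

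## 5 Proofs

This section contains the proofs of all the results above.

### 5.1 Proof of Proposition 1

Let $c_i$ be the stationary weight of level $i$, let $\alpha_{ij}$ be the probability of proposing level $j$ from level $i$, and let $\pi^{(i)}\propto\pi^{1/\tau_i}$. There are at least $d-K$ directions orthogonal to the affine hull of the means. In each of them, $\pi^{(i)}$ has an independent Gaussian factor of variance $\tau_i$. With $x=\log(\tau_i/\tau_j)$, it follows that
$$
\int\sqrt{\pi^{(i)}\pi^{(j)}}\le\cosh(x/2)^{-(d-K)/2}\le\frac{16}{(d-K)x^2}.
$$
The stationary probability of a move from level $i$ to level $j$ is
$$
\int\min\{c_i\alpha_{ij}\pi^{(i)},c_j\alpha_{ji}\pi^{(j)}\}\le\frac{c_i\alpha_{ij}+c_j\alpha_{ji}}2\int\sqrt{\pi^{(i)}\pi^{(j)}} .
$$
Hence the Dirichlet form of the function $\log\tau_i$ is at most $8/(d-K)$. $\square$

### 5.2 Proof of Lemma 1

Put $g=\nabla U(q)$ and $u_-=\epsilon(p/a+\epsilon g/2)$. Expanding the square shows that
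$$
W(z):=b|u_-|^2+(1-b-h)\,g\cdot u_-+2hU(q)=2\epsilon^2G(z).
$$
By (2), the displacement $u=q'-q$ equals $bu_--hg$, and it is also the value of $u_-$ at $Dz$. Substituting for $u$ gives
$$
|u|^2+(1-b+h)\,g\cdot u+2hU(q)=bW(z)+(1-b)h\,\delta(q).
$$
Since $\nabla^2U\preceq I$,
$$
\nabla U(q')\cdot u\le g\cdot u+|u|^2,\qquad U(q')\le U(q)+g\cdot u+|u|^2/2 .
$$
Also $h\le\epsilon^2\le\gamma\epsilon/2\le1-b$. Therefore
$$
W(Dz)=b|u|^2+(1-b-h)\nabla U(q')\cdot u+2hU(q')\le|u|^2+(1-b+h)\,g\cdot u+2hU(q).
$$
Dividing by $2\epsilon^2$ gives (5). Both bounds on $U$ are equalities for $U=|q|^2/2$. $\square$

### 5.3 Preliminary estimates

Assume (A1)–(A3) from now on, and put $\Lambda=\lambda^{3/2}$. A quantity is *negligible* if it is at most $e^{-c\Lambda}$. Since $n\ge n_0$, a negligible quantity stays negligible when multiplied by $n^C$. The symbol $o(1)$ refers to $n\to\infty$.

Let $\Theta$ be the set of unit vectors $(\mu_l-\mu_k)/|\mu_l-\mu_k|$. It is symmetric and has at most $n^2$ elements. Define
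$$
\|x\|=\max_{\theta\in\Theta}\theta\cdot x,\qquad \|\zeta\|_*=\inf\Big\{\sum_\theta|c_\theta|:\ \zeta=\sum_\theta c_\theta\theta\Big\}.
$$
Then $|\zeta\cdot x|\le\|\zeta\|_*\|x\|$ and $\|\zeta\|\le|\zeta|\le\|\zeta\|_*$. For a vector in phase space, we add the values for its two components. A $2\times2$ matrix increases either quantity by a factor of at most twice its operator norm.

When the origin is placed at $\mu_k$, we write
$$
y_l(q)=\tfrac12|\mu_l|^2-\mu_l\cdot q .
$$
Then $q\in V_k$ exactly when $y_l(q)>0$ for all $l\neq k$.

**Lemma 2.** *Place the origin at any mean $\mu_k$.*

*(i) For all $q$, $\|m(q)\|_*\le4\|q\|+1$ and $\operatorname{tr}\Gamma(q)\le16\|q\|^2+1$.*

*(ii) If $\|q\|\le\lambda^2/4$, then $q\in V_k$, and $\|m(q)\|_*$, $\operatorname{tr}\Gamma(q)$ and $1-r_k(q)$ are at most $e^{-\lambda^3}$.*

*(iii) If $y_l(q)\ge\Lambda$ for all $l\ne k$, then $\|m(q)\|_*\le e^{-\Lambda/2}(1+\|q\|)$.*

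*Proof.* We have $r_l\le ne^{-y_l}$, $\|m\|_*\le\sum r_l|\mu_l|$ and $\operatorname{tr}\Gamma\le\sum r_l|\mu_l|^2$. Call $l\ne k$ far if $|\mu_l|\ge4\|q\|$. For such $l$ we have $y_l\ge|\mu_l|^2/4$, so (A2) gives
$$
\sum_{l\ \rm far}r_l|\mu_l|^2\le n^2\lambda^4e^{-\lambda^4/4}\le e^{-\lambda^3}.
$$
This proves (i). In case (ii) every $l\neq k$ is far. In case (iii) the indices that are not far contribute at most $4\|q\|n^2e^{-\Lambda}$ to $\|m\|_*$. $\square$

Keep the origin at $\mu_k$. Let $q'$ be the position of $D^{\pm1}z$. Inserting $\nabla U=q-m$ into (2) gives
$$
\|q'-q\|\lesssim\epsilon(1+\|z\|),\qquad \|D^{\pm1}z-M^{\pm1}z\|_*\lesssim\epsilon\big(\|m(q)\|_*+\|m(q')\|_*\big).\tag{8}
$$
Put $\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. From (2) and the equality case of Lemma 1,
$$
M=I+\epsilon\Omega+O(\gamma\epsilon),\qquad \|M^i\|_{\rm op}\le(1+O(\gamma))\,a^i\quad(i\ge0).\tag{9}
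$$

**Lemma 3.** *Place the origin at $\mu_k$, and let $z_i=(q_i,p_i)=D^iz$.*

*(i) If $0\le i\epsilon\le1$, then $\|z_i\|\lesssim1+\|z\|$ and $\|z_i-M^iz\|_*\lesssim i\epsilon(1+\|z\|)$.*

*(ii) If $\|z\|\le\lambda$, then $q_i\in V_k$ for all $i\ge0$. In particular $z\in B_k$.*

*Proof.* By (8) and Lemma 2(i), $1+\|z_{i+1}\|\le(1+C\epsilon)(1+\|z_i\|)$. Summing the errors in (8) then gives (i).

For (ii), suppose that $\|q_0\|,\dots,\|q_i\|\le\lambda^2/4$. By (8), (9) and Lemma 2(ii),
$$
\|z_i-M^iz\|_*\lesssim\frac{\epsilon e^{-\lambda^3}}{1-a}\le1 .
$$
Hence $\|z_i\|\lesssim\lambda$ and $\|q_{i+1}\|\le\lambda^2/4$. The claim follows by induction. $\square$

Now let $d\le n$. Call $z$ *$\tau$-typical* if $E(z)\le5n\tau$ and, for some $k$, we have $q\in V_k$ and $\|z-(\mu_k,0)\|\le2\sqrt{\tau\Lambda}$. By Gaussian and chi-squared tail bounds, the remaining points have negligible $\varphi_\tau$-measure.

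We also use the following change of variables. Let $\Phi$ be a diffeomorphism whose absolute Jacobian is at least $\frac12(\tau'/\tau)^d$. Then
$$
E(\Phi z)/\tau'\le E(z)/\tau+R\ \text{ on }X\quad\Longrightarrow\quad\varphi_\tau(X)\le2e^R\varphi_{\tau'}(\Phi X).\tag{10}
$$

### 5.4 Proof of Proposition 2

We first show that lingering on ridges is rare. A trajectory that lingers expands volume strongly, and a Gaussian change of variables in the manner of Ramer (1974) limits how often this can happen. Put $J=\lfloor1/(3\epsilon)\rfloor$.

**Lemma 4.** *Let $d\le n$ and $\tau\ge1$. Call $z$ $\tau$-regular if it is $\tau$-typical and the positions $q_i$ of $D^iz$ satisfy*
$$
\frac\epsilon\tau\sum_{i=J}^{2J-1}\operatorname{tr}\Gamma(q_i)\le C\big(\Lambda^{3/2}\tau^{-1/2}+\epsilon\Lambda^2\big).\tag{11}
$$
*For a suitable $C$, the points that are not $\tau$-regular have negligible $\varphi_\tau$-measure.*

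*Proof.* Fix $q_0\in V_k$, place the origin at $\mu_k$, and put $s=3J$. By (2), the vectors $x_i=a^{-i}q_i$ satisfy, for $i\ge1$,
$$
x_{i+1}=c_0x_i-x_{i-1}+\frac ha\,a^{-i}m(q_i),\qquad c_0=\frac{1+b-h}a\in[2-\epsilon^2,2].\tag{12}
$$
Let $T$ be the tridiagonal matrix of size $s-1$ with diagonal entries $c_0$ and off-diagonal entries $-1$. Its smallest eigenvalue is at least $4/s^2-\epsilon^2>0$.

*The map $p_0\mapsto q_s$ is injective.* Suppose that two trajectories have the same $q_0$ and $q_s$, and let $\eta_i=x_i-x_i'$ be their difference. Subtract the two copies of (12), take the inner product with $\eta_i$, and sum over $0<i<s$. This gives
$$
\eta^\top(T\otimes I)\eta+\frac ha\sum_ia^{-2i}\big(m(q_i)-m(q_i')\big)\cdot(q_i-q_i')=0 .
$$
The sum is nonnegative because $\nabla m=\Gamma\succeq0$. Hence $\eta=0$, and the initial momenta agree.

*Its Jacobian is rarely large.* Let $(\alpha,\beta)$ be the first row of $M^s$. By (9), $\beta=\sin1+o(1)$. Put
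$$
\Xi(p_0)=\frac{q_s-\alpha q_0}\beta,\qquad Z=\frac ha\operatorname{diag}\big(\Gamma(q_1),\dots,\Gamma(q_{s-1})\big).
$$
The matrices $X_i=\partial x_i/\partial p_0$ satisfy $X_0=0$, $X_1=\epsilon I$ and the linearization of (12). The matrices $X_{i+1}X_i^{-1}$ are therefore the pivots in block Gaussian elimination of the positive definite matrix $T\otimes I+Z$. Thus $\det X_s=\epsilon^d\det(T\otimes I+Z)$. The same computation with $\Gamma=0$ gives $\beta=a^s\epsilon\det T$. So the Jacobian of $\Xi$ is
$$
\mathcal J=\frac{\det(T\otimes I+Z)}{\det(T\otimes I)} .
$$

If $z$ is typical, Lemma 3(i) gives $\|\Xi(p_0)-p_0\|_*\lesssim\sqrt{\tau\Lambda}$. Hence $|\Xi(p_0)|^2\le|p_0|^2+C\tau\Lambda$. By injectivity,
$$
\int_{\{p_0:\ z\text{ typical}\}}\mathcal J\,e^{-|p_0|^2/2\tau}dp_0\le e^{C\Lambda}\int\mathcal J\,e^{-|\Xi(p_0)|^2/2\tau}dp_0\le e^{C\Lambda}\int e^{-|p|^2/2\tau}dp .
$$
Integrating over $q_0$ gives $\int_{\rm typical}\mathcal J\,d\varphi_\tau\le Ke^{C\Lambda}$. By Markov's inequality, $\log\mathcal J\lesssim\Lambda$ outside a set of negligible measure.

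*Lingering makes the Jacobian large.* For typical $z$, Lemmas 2(i) and 3(i) give $Z\preceq\varrho^2I$ with $\varrho=C\epsilon\sqrt{\tau\Lambda}$ and $C\ge1$. By concavity of $\log\det$,
$$
\log\mathcal J\ge\operatorname{tr}\big(Z(T\otimes I+Z)^{-1}\big)\ge\epsilon^2\sum_i\big[(T+\varrho^2I)^{-1}\big]_{ii}\operatorname{tr}\Gamma(q_i),
$$
where we also used $h/a\ge\epsilon^2$.

For $J\le i<2J$, take the tent function $f_{i'}=(1-|i'-i|/R)_+$ with $R=\lceil1/\varrho\rceil\le J$. Since $c_0\le 2$,
$$
f^\top(T+\varrho^2I)f\le2/R+\varrho^2R\le3\varrho+\varrho^2 .
$$
As $f_i=1$, the Cauchy–Schwarz inequality gives $[(T+\varrho^2I)^{-1}]_{ii}\ge1/(3\varrho+\varrho^2)$. Together with $\log\mathcal J\lesssim\Lambda$, this proves (11). $\square$

We now prove the proposition. Put $z_i=D^iz$ and $t_i=\tau_{\ell-i}$ for $0\le i\le\ell$. Let $i_*$ be the first multiple of $J$ in $[0,\ell]$ at which $z_i$ is not $t_i$-regular. If there is none, put $i_*=\ell$. By Lemma 4 we may assume that $z$ itself is $t_0$-regular.

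Since $t_{i+1}=bt_i$, (5) and (6) give
$$
\frac{G(z_{i_*})}{t_{i_*}}\le\frac{G(z)}{t_0}+\sum_{i<i_*}\frac{\gamma\epsilon}{t_i}\big(\operatorname{tr}\Gamma(q_i)+2\lambda\big).
$$
We claim that the sum is $O(\lambda)$. This holds for the terms $2\lambda$, because $\sum_i\gamma\epsilon/t_i\lesssim1$. By Lemmas 2(i) and 3(i), the traces with $i<J$ contribute $O(\gamma\Lambda)$.

Every other index $i<i_*$ lies in a block $[(j+1)J,(j+2)J)$ for which $z_{jJ}$ is $t$-regular, where $t=t_{jJ}\le2t_i$. If $\sqrt{t\Lambda}\le c\lambda^2$, Lemmas 3(i) and 2(ii) give $\operatorname{tr}\Gamma\le e^{-\lambda^3}$ on the block. All such blocks together contribute $O(1)$.

By (11), each remaining block contributes $O(\gamma\Lambda^{3/2}t^{-1/2}+\gamma\epsilon\Lambda^2)$. There are $O(n/\gamma)$ blocks. Their temperatures form a geometric sequence with ratio at least $e^{\gamma/4}$, and they satisfy $t^{-1/2}\lesssim\Lambda^{1/2}/\lambda^2$. The total is therefore
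$$
O\big(\Lambda^2/\lambda^2+n\epsilon\Lambda^2\big)=O(\lambda),
$$
as claimed.

Since $\delta\ge0$, we have $G=(1+O(\gamma))H$. Also $H(z)/t_0\le E(z)/t_0+\lambda\le6n$ and $\gamma n\le1$. Hence
$$
E(z_{i_*})/t_{i_*}\le H(z_{i_*})/t_{i_*}\le E(z)/t_0+C\lambda .\tag{13}
$$

The Jacobian of $D^i$ is $(t_i/t_0)^d$. By (13), (10) and Lemma 4, the set of $z$ whose first irregular time is a given $i$ has negligible $\varphi_{t_0}$-measure. There are at most $n^C$ values of $i$. So outside a negligible set there is no irregular time, and (13) holds with $i_*=\ell$ and $t_\ell=1$. This is the energy bound.

One more application of (10) shows that $z_\ell$ is $1$-typical outside a negligible set. Since $2\sqrt\Lambda\le\lambda$, Lemma 3(ii) gives the last assertion. $\square$

### 5.5 Proof of Theorem 1

Let $\chi$ be the indicator of $\bigcup_{k\in S}B_k$. Then $\chi\circ D=\chi$ everywhere. Put
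$$
\mathcal X=\{z:\chi(z)\ne\chi(Fz)\},\qquad \eta=\max_{\ell\in\mathcal L}Q_\ell(V_S)+e^{-c\Lambda},
$$
with $c$ sufficiently small. It suffices to show that $\eta\ge n^{-C}$. The proof has four steps.

1. We bound the measure of $\mathcal X$ by $n^C\eta$ at every relevant temperature.
2. We construct a word in $M$, $M^{-1}$ and $F$ that acts as a dilation.
3. We deduce that, away from cell boundaries, $\chi$ is determined by the nearest mean, except on a set of measure $n^C\eta$.
4. We exhibit trajectories that cross from $V_S$ to its complement.

**Step 1.** Let $\ell\in\mathcal L$. Suppose that $\chi(z)=1$, $\chi(Fz)=0$, and neither $z$ nor $Fz$ is exceptional in Proposition 2. Then the indicator in (4) with $A=V_S$ equals one, and the minimum is at least $n^{-C}$ times the density of $\varphi_{\tau_\ell}$. By $F$-invariance, $\varphi_{\tau_\ell}(\mathcal X)\le n^C\eta$.

For each $\tau\in[1,e^{2n}]$ there is an $\ell\in\mathcal L$ with $\tau_\ell=\tau(1+O(\gamma))$. On $\tau$-typical points, the densities of $\varphi_\tau$ and $\varphi_{\tau_\ell}$ differ by a factor $e^{O(n\gamma)}\le2$. Hence
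$$
\varphi_\tau(\mathcal X)\le n^C\eta\qquad\text{for all }1\le\tau\le e^{2n}.\tag{14}
$$

**Step 2.** Fix $\tau\in[1,e^{2n}]$, and identify $F$ with $\operatorname{diag}(1,-1)$. We construct a sequence of $t_*\le n^C$ letters from $\{M,M^{-1},F\}$. Starting from $W_0=I$, each letter multiplies the current product on the left. The products will satisfy
$$
W_t=s_tF^{\iota_t}\big(I+O(\epsilon)\big),\qquad \iota_t\in\{0,1\},\qquad \tau^{-1/2}\le s_t\le1,\qquad s_{t_*}\le2\tau^{-1/2}.\tag{15}
$$

Write $M=S_aLS_a$, where $S_a=\operatorname{diag}(1,a)$ and $L=I+O(\epsilon)$ is the ordinary leapfrog matrix. Since $FLF=L^{-1}$,
$$
R_1:=MFMF=S_aLS_a^2L^{-1}S_a=I+\gamma\epsilon\big(e_1+O(\epsilon)\big),\qquad e_1=\operatorname{diag}(0,-2).
$$
Put $R_0=M$ and $e_0=\Omega$. For $j=1,2$, put $R_{j+1}=MR_jM^{-1}R_j^{-1}$ and $e_{j+1}=[\Omega,e_j]$. Then
$$
e_2=\begin{pmatrix}0&-2\\-2&0\end{pmatrix},\qquad e_3=\begin{pmatrix}-4&0\\0&4\end{pmatrix},
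$$
so $e_0,\dots,e_3$ is a basis of the $2\times2$ matrices. The identity $R_{j+1}-I=[M-I,R_j-I]M^{-1}R_j^{-1}$ and (9) give
$$
R_j^{\pm1}=I+\kappa_j\big(\pm e_j+O(\gamma)\big),\qquad \kappa_0=\epsilon,\qquad \kappa_j=\gamma\epsilon^j\quad(j=1,2,3).
$$
Each of these eight moves consists of at most $22$ letters.

We maintain a product $W$ and a scale $s$, starting from $W=I$ and $s=1$. Let $Y=W/s-I$, with Frobenius norm $|Y|$, and let $C_1$ be a large constant. Until $s\le2\tau^{-1/2}$, do the following.

- If $|Y|<C_1\epsilon$, multiply $s$ by $1-\epsilon$. This changes $|Y|$ by at most $2\epsilon$.
- If $C_1\epsilon\le|Y|\le2C_1\epsilon$, choose $j$ and a sign such that $\langle\pm e_j,Y\rangle\le-c|Y|$, and replace $W$ by $R_j^{\pm1}W$. Such a choice exists because the $e_j$ form a basis.

In the second case the new error is $Y'=Y+\kappa_j(\pm e_j+O(\gamma+|Y|))$. For large $C_1$,
$$
|Y'|^2\le|Y|^2-(2c-o(1))\kappa_j|Y|+O(\kappa_j^2)\le|Y|^2-c\kappa_j|Y| ,
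$$
so $|Y|$ falls by at least $c\gamma\epsilon^3/2$.

Thus $|Y|\le2C_1\epsilon$ throughout. There are $O(n/\epsilon)$ reductions of $s$, and each is followed by $O(1/(\gamma\epsilon^2))$ moves. Inside a move, every letter is $F$ or $I+O(\epsilon)$. This proves (15).

**Step 3.** Let $q\in V_k$, and place the origin at $\mu_k$. Call $z=(q,p)$ *$\tau$-deep in cell $k$* if it is $\tau$-typical and
$$
y_l(q)\ge2\Lambda\quad\text{and}\quad y_l(q)\ge n^{-5/2}\sqrt\tau\,|\mu_l|\qquad\text{for all }l\ne k.\tag{16}
$$
Let $\mathcal B_\tau$ be the set of points that are $\tau$-deep in some cell $k$ and satisfy $\chi(z)\ne\mathbf 1\{k\in S\}$. We claim that
$$
\varphi_\tau(\mathcal B_\tau)\le n^C\eta\qquad\text{for all }1\le\tau\le e^{2n}.\tag{17}
$$

Let $\Phi_t$ be the word $W_t$ with $M$ replaced by $D$. It is a diffeomorphism with absolute Jacobian $|\det W_t|^d=s_t^{2d}(1+o(1))$. For $z$ deep in cell $k$, we show by induction that
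$$
\|\Phi_tz-W_tz\|_*\le\epsilon s_t\sqrt\tau .\tag{18}
$$

Suppose that (18) holds up to time $t$. By (15), (8) and $s_t\sqrt\tau\ge1$, the position $x$ of either $\Phi_tz$ or $\Phi_{t+1}z$ satisfies $\|x-s_tq\|\lesssim\epsilon s_t\sqrt{\tau\Lambda}$. Since $\epsilon\sqrt\Lambda=o(n^{-5/2})$, (16) gives
$$
\begin{aligned}
y_l(x)&\ge s_ty_l(q)+\tfrac12(1-s_t)|\mu_l|^2-C\epsilon s_t\sqrt{\tau\Lambda}\,|\mu_l|\\
&\ge\tfrac12s_ty_l(q)+\tfrac12(1-s_t)|\mu_l|^2\ \ge\ \Lambda .
\end{aligned}
$$
By Lemma 2(iii) and (8), the error created by letter $t+1$ has $\|\cdot\|_*$-size $O(e^{-\Lambda/2}s_{t+1}\sqrt{\tau\Lambda})$. The same holds for each earlier letter at its own scale. An error created at time $t'$ is multiplied by $W_{t+1}W_{t'}^{-1}$, whose norm is $O(s_{t+1}/s_{t'})$. The total error is thus at most $n^Ce^{-\Lambda/2}s_{t+1}\sqrt\tau$. This proves (18).

By (15), (18) and $E(z)\le5n\tau$,
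$$
\frac{E(\Phi_tz)}{\tau s_t^2}\le\frac{E(z)}\tau+1 .
$$
So by (10) and (14), the deep points with $\Phi_tz\in\mathcal X$ for some $t\le t_*$ have $\varphi_\tau$-measure at most $n^C\eta$.

For any other deep point, no letter changes $\chi$, and hence $\chi(z)=\chi(\Phi_{t_*}z)$. But $\|\Phi_{t_*}z\|\lesssim\sqrt\Lambda$, so $\Phi_{t_*}z\in B_k$ by Lemma 3(ii). This proves (17).

**Step 4.** Among pairs of means with one index in $S$ and the other outside $S$, choose a closest pair. Place the origin at the first mean, and call the second $v$. Put
$$
\Delta=|v|,\qquad \sigma=\frac\Delta{1000\sqrt\lambda},\qquad \tau=\sigma^2\in[1,e^{2n}],\qquad j=\Big\lfloor\frac1{\lambda\epsilon}\Big\rfloor .
$$
Let $u$ be uniform on $[1/4,3/4]$, and let $\xi=(\xi_1,\xi_2)$ be an independent standard Gaussian vector in $\mathbb R^{2d}$. Define
$$
\bar z_u=(uv,v),\qquad Z_0=\bar z_u+\sigma\xi,\qquad Z_i=(q_i,p_i)=D^iZ_0 .
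$$
The event $\mathcal A=\{\|\xi_1\|,\|\xi_2\|\le3\sqrt\lambda,\ |\xi|^2\le6n\}$ has probability $1-o(1)$. For $i\le j$ we have $M^i=I+O(1/\lambda)$. So on $\mathcal A$, Lemma 3(i) gives
$$
Z_i=\bar z_u+\sigma M^i\xi+\zeta_i,\qquad \|\zeta_i\|_*\lesssim\Delta/\lambda\qquad(0\le i\le j).\tag{19}
$$

*(a) The laws of the endpoints.* Let $g_u$ be the density of $\mathcal N(\bar z_u,\tau I)$. On $\mathcal A$, (9) and (19) give
$$
|Z_j-\bar z_u|^2\le|Z_0-\bar z_u|^2+O\big(\gamma n\tau+\sigma\Delta/\sqrt\lambda+\Delta^2/\lambda^2\big)=|Z_0-\bar z_u|^2+O(\tau).
$$
The Jacobian of $D^j$ is at least $1/2$. Hence, given $u$, the laws of $Z_0$ and $Z_j$ restricted to $\mathcal A$ both have density at most $Cg_u$.

On $\mathcal A$, each $z\in\{Z_0,Z_j\}$ satisfies $\|z\|\lesssim\Delta$ and
$$
E(z)\le\tfrac12|z|^2\le\tfrac12|z-\bar z_u|^2+O(\tau\lambda)\le5n\tau .
$$
The mean nearest to its position $q$ has length at most $2\|q\|\lesssim\Delta$, and $\Delta=o(\sqrt{\tau\Lambda})$. So $z$ is $\tau$-typical. The same display shows that $g_u(z)$ is at most $n^C$ times the density of $\varphi_\tau$ at $z$. By (17),
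$$
\mathbb P\big(\mathcal A\cap\{Z_0\in\mathcal B_\tau\text{ or }Z_j\in\mathcal B_\tau\}\big)\le n^C\eta .\tag{20}
$$

*(b) The endpoints are usually deep.* We bound the probability that $q=uv+\sigma\xi_1$ violates (16) in its own cell. The second condition fails only within distance $n^{-5/2}\sigma$ of one of at most $n^2$ hyperplanes. This has probability at most $n^{-1/2}$.

For the first condition we need an anti-concentration bound of the kind studied by Chernozhukov et al. (2015). Let $\tilde m$ and $\tilde\Gamma$ be the mean and covariance of the $\mu_l$ under the weights $\tilde r_l\propto e^{-|q-\mu_l|^2/(2\Lambda)}$. Then $\nabla\tilde m=\tilde\Gamma/\Lambda$. The proof of Lemma 2(i) gives $\|\tilde m\|_*\le4\|q\|+1$, because $\lambda^4/\Lambda\gg\lambda$. Gaussian integration by parts yields
$$
\mathbb E\operatorname{tr}\tilde\Gamma(q)=\frac\Lambda\sigma\,\mathbb E\big[\xi_1\cdot\tilde m(q)\big]\lesssim\frac\Lambda\sigma\big(\Delta\sqrt\lambda+\sigma\lambda\big)\lesssim\Lambda\lambda .
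$$
If the first condition fails, the two largest weights are within a factor $e^2$ of each other. No weight then exceeds $0.9$, and
$$
\operatorname{tr}\tilde\Gamma=\tfrac12\sum_{l,l'}\tilde r_l\tilde r_{l'}|\mu_l-\mu_{l'}|^2\ge\lambda^4/20 .
$$
By Markov's inequality, this has probability $O(\lambda^{-3/2})$. Using the density bound in (a), we obtain
$$
\mathbb P\big(\mathcal A\cap\{Z_0\text{ or }Z_j\text{ is not }\tau\text{-deep}\}\big)\lesssim\lambda^{-3/2}.\tag{21}
$$

*(c) The trajectory crosses with probability at least $c/\lambda$.* Consider the piecewise affine function
$$
f(q)=\tfrac12\min_{k\in S}|q-\mu_k|^2-\tfrac12\min_{l\notin S}|q-\mu_l|^2 .
$$
It is negative on $V_S$ and positive on the other cells. Let $\mathcal T$ be the set of $q$ such that $\|q-u'v\|\le\Delta/200$ for some $u'\in[1/4,3/4]$.

For $k\in S$, the choice of the pair gives $|\mu_k-v|\ge\Delta$. Therefore
$$
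|u'v-\mu_k|^2-|u'v|^2=(1-u')|\mu_k|^2+u'\big(|\mu_k-v|^2-\Delta^2\big)\ge|\mu_k|^2/4 .
$$
On $\mathcal T$ it follows that $|q-\mu_k|^2-|q|^2\ge|\mu_k|^2/4-|\mu_k|\Delta/100$. So any index attaining the first minimum in $f$ has $|\mu_k|\le\Delta/25$. By symmetry, any index attaining the second has $|\mu_l-v|\le\Delta/25$.

Every active gradient $\mu_l-\mu_k$ of $f$ on $\mathcal T$ is thus within $2\Delta/25$ of $v$ in $\|\cdot\|_*$. Consequently, in any direction $v'$ with $\|v'-v\|\le\Delta/200$, the derivative of $f$ on $\mathcal T$ lies in $[\Delta^2/2,2\Delta^2]$.

On $\mathcal A$, (19) and (2) show that the polygon through $q_0,\dots,q_j$ stays in $\mathcal T$, and that its velocities $(q_{i+1}-q_i)/\epsilon$ are such directions. Hence
$$
f(q_j)\ge f(q_0)+j\epsilon\Delta^2/2 .
$$

Now fix $\xi$ in $\mathcal A$ and vary $u$. At $u=1/4$ we have $\|q_0\|\le0.26\Delta$, so
$$
f(q_0)\le\max_{l\notin S}|\mu_l|\big(\|q_0\|-|\mu_l|/2\big)\le-\Delta^2/5 .
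$$
By symmetry, $f(q_0)>0$ at $u=3/4$. The slope in $u$ is at most $2\Delta^2$. Therefore $-j\epsilon\Delta^2/2<f(q_0)<0$ on a set of $u$ of length at least $j\epsilon/4$, and
$$
\mathbb P\big(\mathcal A\cap\{f(q_0)<0<f(q_j)\}\big)\ge c/\lambda .\tag{22}
$$

By (21) and (22), with probability at least $c/(2\lambda)$ the event $\mathcal A$ holds, $Z_0$ is deep in a cell of $S$, and $Z_j$ is deep in a cell outside $S$. Since $\chi(Z_0)=\chi(Z_j)$, one of the two points then lies in $\mathcal B_\tau$. Now (20) gives $c/(2\lambda)\le n^C\eta$, as required. $\square$

### 5.6 Proofs of Theorems 2 and 3

It remains to control mixing inside a component.

**Lemma 5.** *Let $d$ be arbitrary. Let $P'$ be the Metropolis kernel whose proposal divides a fresh momentum by $a'\le1$, takes $j$ ordinary leapfrog steps of size $\epsilon'$, multiplies the momentum by $a'$, and applies $F$. Suppose that $j\epsilon'\le1$ and $\kappa:=\epsilon'^2+1-a'\le1/(\Lambda\sqrt d)$. Then, for every Borel set $A$ and every $k$,*
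$$
Q_{P'}(A)\ge c\,w_k(j\epsilon')^2\,\pi_k(A)\pi_k(A^c)-e^{-c\Lambda}.
$$

*Proof.* Place the origin at $\mu_k$, and let $(q,p)$ be standard Gaussian. First replace $U$ by $|q|^2/2$. Before the flip, the proposal is then
$$
q'=q\cos t+\omega^{-1}p\sin t,\qquad p'=-\omega q\sin t+p\cos t,
$$
where $t=2j\arcsin(\epsilon'/2)$ and $\omega=a'\sqrt{1-\epsilon'^2/4}=1+O(\kappa)$.

The energy error is $\frac12(1-\omega^2)(|q'|^2-|q|^2)$. By chi-squared concentration, it is $O(\kappa^2d+\kappa\Lambda\sqrt d)=O(1)$ except with negligible probability.

Compare this proposal with the Ornstein–Uhlenbeck step $q'=q\cos t+\xi\sin t$, where $\xi$ is standard Gaussian. The log density ratio is $d\log\omega+\frac12(1-\omega^2)|\xi|^2$, which is also $O(1)$ except with negligible probability. The Ornstein–Uhlenbeck kernel has spectral gap $1-\cos t$. So it gives the event $\{q\in A,\ q'\notin A\}$ probability at least $(1-\cos t)\pi_k(A)\pi_k(A^c)$.

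Now restore $U$. The convex set $\{\|z\|\le2\sqrt\Lambda\}$ has a complement of negligible probability. As in Lemma 3, trajectories started in this set remain in the region of Lemma 2(ii). We sum the one-step errors, and likewise their derivatives in $p$.

This shows that the true proposal differs from the linear one by $O(j\epsilon'e^{-\lambda^3})$ in $\|\cdot\|_*$. Its position is that of the linear proposal with $p$ replaced by $p+\zeta$, where
$$
\|\zeta\|_*+\|\partial_p\zeta\|_{\rm op}\lesssim e^{-\lambda^3}.
$$
The vector $\zeta$ lies in the span of $\Theta$, which has dimension less than $n$. For fixed $q$, the map $p\mapsto p+\zeta$ is therefore injective on the convex set, and it changes volume and Gaussian density by negligible relative amounts. So the two laws of $(q,q')$ are at negligible total variation distance.

Since $U=|q|^2/2+\log(r_k/w_k)$, the two energy errors differ by $o(1)$. The acceptance probability is thus at least $c$, except with negligible probability. The lemma follows from $\pi\ge w_k\pi_k$. $\square$

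We claim that the kernel $P$ of either theorem satisfies
$$
\min\{\pi_k(A),\pi_k(A^c)\}\le n^CQ_P(A)+e^{-c\Lambda},\qquad Q_P(V_S)\ge n^{-C}\tag{23}
$$
for all $A$, all $k$, and all nonempty proper $S$.

For Theorem 2, the kernel $P_1$ is the case $j=2$, $\epsilon'=\epsilon$, $a'=a$ of Lemma 5. This gives the first inequality. The second is Theorem 1, since each $P_\ell$ has weight at least $n^{-C}$ in $P$.

For Theorem 3, the first inequality is Lemma 5 for $P_{\rm HMC}$. For the second, split $\mathbb R^d$ into the affine hull of the means and its orthogonal complement. The potential is a sum over these two blocks, and the integrator acts on them separately.

On the second block, $\ell\in\mathcal L$ repelling steps followed by $\ell$ attracting steps act as $M^\ell FM^{-\ell}F=I$, because $M^\ell$ is scalar. That block therefore contributes no energy error. On the first block, $P_\ell$ is raHMC for a mixture that satisfies (A1) and (A2) in dimension less than $K\le n$. Membership in $V_S$ depends only on this block, so Theorem 1 applies. This proves (23).

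Let $\pi(A)\le1/2$, and put $S=\{k:\pi_k(A)>1/2\}$. Since $\pi_k(V_k^c)$ is negligible, (23) gives
$$
\pi(A\triangle V_S)\le n^CQ_P(A)+e^{-c\Lambda}.
$$
If $S$ is empty or contains every index, then $\pi(A)\le\pi(A\triangle V_S)$. Otherwise, (23) and stationarity give
$$
n^{-C}\le Q_P(V_S)\le Q_P(A)+2\pi(A\triangle V_S).
$$
In every case $\pi(A)\le n^CQ_P(A)+e^{-c\Lambda}$. With $s=n^{-3}$, the $s$-conductance therefore satisfies
$$
\phi_s:=\inf_{s<\pi(A)\le1/2}\frac{Q_P(A)}{\pi(A)-s}\ge n^{-C}.
$$

For a lazy reversible chain with an atomless stationary law and an $n$-warm initial law, Lovász and Simonovits (1993) proved that
$$
\|\nu P^t-\pi\|_{\rm TV}\le ns+ne^{-t\phi_s^2/2}.
$$
The right side is at most $1/n$ once $t\ge n^C$.

Finally, a raHMC iteration uses at most $2N+1=O(n^9)$ gradient evaluations, and an iteration of $P_{\rm HMC}$ uses $O(\lambda d^{1/4})$. This proves both theorems. $\square$
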